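# The Price of Action Manipulation Against Learners for Smooth Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Known action-manipulation attacks on continuous reinforcement learning (RL) have a cost governed by the agent's regret in the attacked environment. That environment is generally discontinuous, whereas regret guarantees for continuous RL need smoothness. We determine the cost of attacking an agent that is only known to have regret at most $R$, over $K$ episodes, on $\beta$-smooth Markov decision processes (MDPs). For $\beta=1$, cost $O(R)$ is achievable. For every $\beta>1$, in a deterministic system whose last-step reward has nonzero gradient on the target actions, the optimal cost is
$$\Theta\big(K/\log^{1/(\beta-1)}(K/R)\big)$$
for both white-box and black-box attackers. The attack thus remains sublinear, but only by a power of a logarithm. Noise helps the attacker: in smoothly noisy systems with $\beta\ge2$, the optimal white-box cost is $\sqrt{KR}\,(K/R)^{o(1)}$. The lower bounds come from audits that can be added to any agent and increase its regret bound by only a constant factor.

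## 1 Introduction

An attacker on the control channel of an RL system can replace the agent's actions during training. Luo, Yang, Zhou and Wang [1] studied this threat for continuous actions. Their attacker fixes a ball of acceptable actions around a target policy and replaces every action outside the ball by the worst action, or by an estimate of it. They bound the number of replacements in terms of the agent's regret.

This regret is measured in the attacked environment, whose rewards and transitions jump at the boundary of the ball. The loss of continuity is noted in [1], but its effect on the guarantee is not examined. An algorithm with low regret on Lipschitz or smoother MDPs promises nothing in such an environment.

Smoothing the jump does not repair the argument. If a differentiable attack probability vanishes at the target action, so does its gradient. The slope of the value function is then unchanged there, and the agent follows the slope away from the target. The attacker has to cancel that slope while leaving most actions alone. We therefore ask: **1) Can every agent with a regret guarantee for smooth MDPs be attacked at sublinear cost? 2) What is the least cost?**

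Our contributions are as follows.

- We construct attacks that keep the attacked MDP smooth. The cost is $O(R)$ for $\beta=1$ and $O(K/\log^{1/(\beta-1)}(K/R))$ for $\beta>1$. In noisy systems it falls to nearly $\sqrt{KR}$.
- In deterministic systems, we obtain the same logarithmic rate with a black-box attack. It needs only a static regret guarantee.
- We give audits that know neither the MDP nor the target. They prove the logarithmic rate optimal for every $\beta>1$, and the rate $\sqrt{KR}$ nearly optimal for $\beta\ge2$.

## 2 Related Work

Liu and Lai [2] introduced action poisoning of tabular RL, and [1] extended it to continuous spaces. The general black-box bounds in both papers use dynamic regret under attack. For linear contextual bandits, Liu and Lai [3] mix the target arm with the worst arm so that the attacked model stays linear. We borrow this idea of randomizing to stay inside the model class.

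The closest work on smooth classes is by Han and Scarlett [4], who poison the rewards of Gaussian process bandits. Their low-cost guarantee covers targets that contain a local maximum. They identify a reward that increases across the target as the difficult case, and they leave lower bounds open. We treat that case for Hölder classes.

For linear models, [5, 6] characterize when reward poisoning at sublinear cost is possible. Ma and Zhou [7] prove lower bounds for attacks that must work against all finite-armed adversarial bandit learners. Detection of bandit attacks is studied in [8]. To our knowledge, the dependence of the cost on smoothness has not been determined before. Table 1 compares the bounds.

Several of our tools have classical sources. Lemma 1 uses the logarithmic cutoff familiar from capacity estimates. Lemma 3 is a multiscale form of Glaeser's inequality [9], which bounds the derivative of a nonnegative function by its value. Our slope audit uses the one-point gradient estimator [10], in the spirit of dynamic watermarking [11].

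**Table 1.** Action-manipulation attacks. Only the dependence on $K$ and $R$ is shown.

| Method | What $R$ bounds | Cost | Lower bound |
|---|---|---|---|
| Oracle [1] | regret under attack | $O(R)$ | none |
| LCBT [1] | dynamic regret under attack | $O(R+K^E\log K)$, $0<E<1$ | none |
| Theorem 1 | regret on Lipschitz MDPs | $O(R)$ | not studied |
| Theorems 2(a), 3 | regret on $\beta$-smooth MDPs, $\beta>1$ | $O(K/\log^{1/(\beta-1)}(K/R))$ | matching, in deterministic systems |
| Theorem 2(b), noisy systems | regret on $\beta$-smooth MDPs, $\beta>1$ | $\sqrt{KR}\,(K/R)^{o(1)}$ | $\Omega(\sqrt{KR})$ for $\beta\ge2$ |

## 3 Preliminaries and Problem Formulation

**Notations.** Write $A_t=[-t,t]^d$. The state space is $S=[-1,1]^n$ and the action space is $A=A_1$. There are $K$ episodes of $H$ steps. At step $h$, a pair $(s,a)$ produces an outcome $(r,s')\in[0,1]\times S$, and we put
$$\mathsf P_hv(s,a)=\mathbb E[v(r,s')\mid s,a].$$
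In each episode the agent chooses a deterministic policy using its history and private coins. This covers stochastic policies too. Its regret is $\mathbb E\sum_{k,h}[V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)]$.

Let $b=\ell+\gamma$, with $\ell$ an integer and $0<\gamma\le1$. Then $[f]_b$ is the largest $\gamma$-Hölder constant of a derivative of $f$ of order $\ell$. The norm $\|f\|_b$ is the maximum of $[f]_b$ and the sup norms of the derivatives of order at most $\ell$. We use two standard facts on a fixed box. First, $\|f\|_{b'}\le C(\|f\|_\infty+[f]_b)$ for $b'\le b$. Second, multiplying or precomposing with a fixed smooth function is a bounded operation.

**Definition 1.** Let $\beta,L\ge1$. An MDP belongs to $\mathfrak M_\beta(L)$ if
$$\|\mathsf P_hv\|_b\le L\|v\|_b\qquad\text{for all } h,\ v \text{ and } b\in\{1,\beta\}.$$
It belongs to $\mathfrak N_\beta(L)\subset\mathfrak M_\beta(L)$ if this holds with $L\|v\|_\infty$ on the right. A *$(\beta,L,R)$-agent* has regret at most $R$ in every MDP of $\mathfrak M_\beta(L)$.

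These classes are variants of the weakly and strongly smooth MDPs of [12], stated for the joint law of the outcome. We use three terms for the true MDP $\mathcal M$.

- It is *smooth* if, for every $b\ge1$, it lies in some $\mathfrak M_b(L_b)$. This holds if the outcome is a function of $(s,a)$ and noise that is smooth in $(s,a)$, uniformly in the noise.
- It is *noisy* if, for every $b\ge1$, it lies in some $\mathfrak N_b(L_b)$. This holds if the outcome has a density that is uniformly smooth in $(s,a)$.
- It is *deterministic* if it is smooth, its initial state is fixed, and the outcome is a function of $(s,a)$.

**Threat Model.** As in [1], the attacker has a target policy $\pi^\dagger$, a radius $r_a>0$, and target sets $\mathcal A_h^\dagger(s)=\{a:|a-\pi_h^\dagger(s)|\le r_a\}$. We assume that $\pi_h^\dagger$ is $C^\infty$ and that $\mathcal A_h^\dagger(s)\subset A_{1/2}$.

- **Knowledge.** The attacker knows $K,R,\beta$ and sees the trajectories. A white-box attacker knows $\mathcal M$. A black-box attacker knows only an upper bound on $L_1$ and a lower bound on the gap $\Delta$ below.
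- **Capability.** It may replace any action after seeing it.
- **Goal.** Let $\tau$ be the set of steps at which the action is changed. Let $\alpha$ be the set of steps at which the agent chooses an action outside the target set. The attacker wants small cost $|\tau|$ and small loss $|\alpha|$.

**Attack Scenario and Conventions.** Our attacks assume, as in [2], that the target action is never the worst:
$$\Delta:=\min_{h,s}\big[V_h^\dagger(s)-\min_aQ_h^\dagger(s,a)\big]>0.$$
Let $\bar r(s,a)$ be the mean reward at step $H$. Our lower bounds concern *$g$-steep* targets, meaning that $\|\nabla_a\bar r(s,a)\|_\infty\ge2g>0$ whenever $a\in\mathcal A_H^\dagger(s)$.

Constants may depend on the fixed parameters, the MDP and the target, but never on $K$, $R$ or the agent. We write $\rho=R/K$ and assume throughout that $\sqrt K\le R\le c_0K$ for a sufficiently small constant $c_0$.

## 4 Attack Strategy and Analysis

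### 4.1 White-box Attack

A *decoy* draws one of finitely many actions $a_{h,i}$ with smooth probabilities $\omega_i(s)$, in such a way that
$$\sum_i\omega_i(s)Q_h^\dagger(s,a_{h,i})\le V_h^\dagger(s)-\Delta/2.\tag{1}$$
Appendix B constructs one with actions in a finite net $\mathcal B\subset A$. Write $x=a-\pi_h^\dagger(s)$ for the agent's deviation. When $\beta=1$, it suffices to submit the decoy with probability proportional to $|x|$, capped at one.

**Theorem 1.** *Let $\mathcal M$ be smooth. There are a constant $L_0$ and an attack such that $\mathbb E|\tau|,\mathbb E|\alpha|\le4R/\Delta$ against every $(1,L,R)$-agent with $L\ge L_0$.*

This attack creates a kink at $x=0$, which is forbidden when $\beta>1$. We instead flatten the environment with a Markov kernel $\mathsf T$ from $A_2$ to a small cube $A_\sigma$. For $f$ on $S\times A_{1/2}$, put $\mathsf Tf(s,x)=\int f(s,y)\,\mathsf T(x,dy)$.

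**Lemma 1.** *Let $\beta>1$, $\sigma=\rho^{1/6}$, $J=\lfloor\frac16\log_2(1/\rho)\rfloor$ and $\lambda=J^{-1/(\beta-1)}$. There are a kernel $\mathsf T$ and an integer $m=m(\beta)$ such that, for all $f$:*

1. *$\|\mathsf Tf\|_b\le C\|f\|_b$ for $b\in\{1,\beta\}$;*
2. *$|\mathsf Tf(s,x)-\mathsf Tf(s,0)|\le C\rho\|f\|_m$;*
3. *$1-\mathsf T(x,\{x\})\le C\lambda+4|x|^2/(\lambda^2\rho^{2/3})$.*

So $\mathsf T$ preserves smoothness and almost erases the dependence on $x$, yet it rarely moves a small $x$. In a noisy system the functions $f$ that arise have many bounded derivatives, and a cheaper kernel is available.

**Lemma 2.** *Let $\beta>1$, $0<\eta<1/2$ and $\sigma=\rho^\eta$. There are a kernel $\mathsf T$, a probability measure $\nu$ on $A_\sigma$ and an integer $m=m(\beta,\eta)$ such that, for all $f$:*

1. *$\|\mathsf Tf-\nu f\|_{\lceil\beta\rceil}\le C\rho\|f\|_m$, where $\nu f(s)=\int f(s,y)\,\nu(dy)$;*
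2. *$1-\mathsf T(x,\{x\})\le2\rho^{1/2-\eta}+C|x|^2\rho^{-1/2-\eta}$.*

> **Algorithm 1: the flattening attack.** The inputs are a kernel $\mathsf T$, a decoy and a probe rate $\zeta$. At each step, compute $x=a-\pi_h^\dagger(s)$.
>
> 1. With probability $\zeta$, submit a uniformly random label from $\mathcal B\cup\{\dagger\}$, where $\dagger$ stands for $\pi_h^\dagger(s)$.
> 2. Otherwise, with probability $q(x)=|x|^2/(4d)$, submit the decoy.
> 3. Otherwise, submit $\pi_h^\dagger(s)+y$ with $y\sim\mathsf T(x,\cdot)$.

The white-box attack takes $\zeta=0$.

**Theorem 2.** *Let $\beta>1$. There is a constant $L_0$, independent of $\eta$, such that the following hold against every $(\beta,L,R)$-agent with $L\ge L_0$.*

*(a) If $\mathcal M$ is smooth, the kernel of Lemma 1 gives*
$$\mathbb E|\alpha|=O(R),\qquad\mathbb E|\tau|=O\big(K/\log^{1/(\beta-1)}(K/R)\big).$$

*(b) If $\mathcal M$ is noisy, the kernel of Lemma 2 gives*
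$$\mathbb E|\alpha|=O(R),\qquad\mathbb E|\tau|=O\big(\sqrt{KR}\,(K/R)^\eta\big).$$
*In (b), a regret guarantee on $\mathfrak N_\beta(L)$ suffices.*

**Remark 1.** The kernels do not depend on $\mathcal M$. Knowledge of the MDP is used only to choose the decoy. The proofs are in Appendices B–D.

### 4.2 Black-box Attack

The attacker must now learn the decoy, although the agent promises nothing in a changing environment. It spends the first $n_0=(|\mathcal B|+1)^H$ episodes submitting every sequence of labels once. It then builds a decoy from the observed returns and runs Algorithm 1 with the kernel of Lemma 1 and $\zeta=\lambda$. The learning phase is then something that the stationary attack could have produced by chance.

**Theorem 3.** *Let $\mathcal M$ be deterministic and $\beta>1$. There is a constant $L_0$ such that, against every $(\beta,L,R)$-agent with $L\ge L_0$, this attack has*
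$$\mathbb E|\alpha|=O\big(R\log^C(K/R)\big),\qquad\mathbb E|\tau|=O\big(K/\log^{1/(\beta-1)}(K/R)\big).$$

The proof is in Appendix E.

## 5 Defense Strategy and Analysis

The next lemma says that, in a smooth and almost deterministic environment, the mean reward and the typical reward have nearly the same slope.

**Lemma 3.** *Let $\beta>1$ and let $(P_t)_{|t|\le1/4}$ be probability measures on $[0,1]$ with means $\bar r(t)$. Suppose that $\|t\mapsto\int v\,dP_t\|_\beta\le L\|v\|_\beta$ for all $v$. Let $0<\epsilon\le\lambda\le1/(4L)$ and $|z|\le L$. If*
$$P_0(\{r_0\})\ge1-p\quad\text{and}\quad P_\epsilon(\{r_0+z\epsilon\})\ge1-p,$$
*then, with $C$ depending only on $\beta$ and $L$,*
$$|\bar r'(0)-z|\le C\big(p/\lambda+\lambda+\lambda^{\beta-1}\log(1/\epsilon)\big).$$

An unattacked low-regret agent cannot linger at interior actions where the mean reward is steep. By Lemma 3, it also cannot linger where the typical reward is steep and almost perfectly reproducible. Our two audits test these consequences.

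Partition $S\times A_{3/4}$ into a constant number $M$ of boxes. Take them small enough that, for all MDPs in $\mathfrak M_\beta(L)$ and all small $\epsilon$, each $\partial_{a_i}\bar r$ varies by at most $g$ on the $\epsilon$-neighborhood of each box. Below, "last" refers to step $H$, and a last action is shifted only if it lies in $A_{3/4}$.

> **Algorithm 2: the audited agent.** Run $N=\lfloor K/(2B)\rfloor$ blocks of $B$ episodes. The base agent plays the first episode of each block, called the *lead*. The other episodes replay its policy and are hidden from it. Then apply one of the two tests below. If there is no alarm, the base agent plays the remaining episodes. After an alarm, always play $(1,\dots,1)$, which models a shutdown.
>
> **Mode audit.** Take $B=2d+2$, $\epsilon=\rho$ and $p=c\log^{-1/(\beta-1)}(1/\rho)$. Let $(s,a,r_0)$ be the lead's last state, action and reward. One replay is unchanged. For each $i\le d$, two replays shift the last action by $\epsilon\mathbf e_i$. The block is *certified* if:
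> - $a\in A_{3/4}$ and every replay has last state $s$;
> - the unchanged replay has last reward $r_0$;
> - for each $i$, the two shifted replays have a common last reward $r_i$;
> - $g\le\max_i|r_i-r_0|/\epsilon\le L$.
>
> Raise the alarm if some box contains the pairs $(s,a)$ of at least $N/(2M)$ blocks, and at most $pN/(8M)$ of the blocks in that box are uncertified.
>
> **Slope audit.** Take $B=2$ and $\epsilon=\rho^{1/\min(\beta,2)}$. Let $(s,a)$ be the replay's last state and unshifted action. If this pair lies in a box $\mathcal C$, play $a+\epsilon\xi$ with $\xi$ uniform on $\{\pm\mathbf e_i\}$, receive $r$, and add $r\xi$ to a vector $Z_{\mathcal C}$. Raise the alarm if some $\|Z_{\mathcal C}\|_\infty\ge2Z_0$, where $Z_0=g\epsilon N/(8dM)$.

**Theorem 4.** *Let $\beta>1$. Either audit turns any $(\beta,L,R)$-agent into a $(\beta,L,CR)$-agent. For every $\mathcal M\in\mathfrak M_\beta(L)$, every $g$-steep target and every adaptive white-box attacker, the following hold.*

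*(a) If $\mathcal M$ is deterministic, every run with the mode audit satisfies*
$$|\alpha|\ge cK\quad\text{or}\quad|\tau|\ge cK/\log^{1/(\beta-1)}(K/R).$$

*(b) With the slope audit, with probability at least $1-C/K$,*
$$|\alpha|\ge cK\quad\text{or}\quad|\tau|\ge cK(R/K)^{1/\min(\beta,2)}.$$

The proofs are in Appendices F and G.

Call an attack *successful* if $\mathbb E|\alpha|\le cK/4$ against every $(\beta,L,R)$-agent, with $c$ from Theorem 4. The *price* is the infimum, over successful attacks, of the worst-case value of $\mathbb E|\tau|$ over these agents.

**Corollary 1.** *Let $\beta>1$, let the target be steep with $\Delta>0$, and let $L$ be a sufficiently large constant. Suppose that a $(\beta,L,R/C)$-agent exists and $R/C\ge\sqrt K$.*

- *If $\mathcal M$ is deterministic, the white-box and black-box prices are both $\Theta(K/\log^{1/(\beta-1)}(K/R))$.*
- *If $\mathcal M$ is noisy and $\beta\ge2$, the white-box price is $\sqrt{KR}\,(K/R)^{o(1)}$ as $R/K\to0$.*

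**Proof.** The upper bounds are Theorems 2 and 3. For the lower bounds, audit the given agent. Under a successful attack, Markov's inequality gives $\mathbb P(|\alpha|\ge cK)\le1/4$. Hence the second alternative of Theorem 4 has probability at least $1/2$. ∎

**Remark 2.** Suitable agents exist. MDPs in $\mathfrak M_\beta(L)$ are Lipschitz, so adaptive discretization has regret $\widetilde O(K^{(n+d+1)/(n+d+2)})$ on them [13].

## 6 An Example

Take one state, $H=d=1$, reward $(1+a)/2$, target $\pi^\dagger=0$, radius $r_a=1/4$, and $R=K^{0.7}$.

- Every agent with this guarantee on Lipschitz MDPs can be attacked at cost $O(K^{0.7})$.
- If the guarantee covers only $2$-smooth MDPs, the price is $\Theta(K/\log K)$.
- If, in addition, the rewards are Bernoulli with the same means, the white-box price is $K^{0.85+o(1)}$.

This does not contradict the bounds in [1]. It shows that the regret appearing in them cannot be replaced by the agent's guarantee on its own model class.

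## 7 Conclusion

The cost of action manipulation changes sharply once the agent's model class is smoother than Lipschitz. Sublinear attacks still exist, but an audit makes steep targets in deterministic systems cost almost linearly many interventions. Noise in the environment restores a polynomial saving for the attacker.

## Appendix A: Limitations and Broader Impacts

**Limitations.** The rates are sharp in $K$ and $R$ only. The constants grow rapidly with the horizon and dimension, and the exponent $C$ in Theorem 3 is exponential in $H$. The attacks need $L\ge L_0$. The lower bounds concern attacks that work against all agents with a given guarantee, so a particular unaudited algorithm may be cheaper to attack. For noisy systems, we do not determine the black-box price, or the white-box price when $1<\beta<2$. We report no experiments.

**Broader Impacts.** The audits give a provable defense that does not modify the base algorithm. The attacks show the limits of any defense that relies on smoothness alone.

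## Appendix B: The Decoy and Proof of Theorem 1

Let $L_Q$ bound the Lipschitz constants of the functions $Q_h^\dagger$. By backward induction, such a bound can be computed from $L_1$ and $\pi^\dagger$. Put $\delta=\Delta/(10L_Q)$. Let $\mathcal B$ be a finite $\delta$-net of $A$, and let $(\omega_i)$ be a finite smooth partition of unity on $S$ whose supports have diameter at most $\delta$.

Suppose that reference sets $S_h\subset S$ are given. For each $h,i$, choose $s_{h,i}\in S_h$ within $\delta$ of the support of $\omega_i$, and let $a_{h,i}$ minimize $Q_h^\dagger(s_{h,i},\cdot)$ over $\mathcal B$. If no such state exists, choose any $a_{h,i}\in\mathcal B$.

If $s$ is within $\delta$ of $S_h$ and $\omega_i(s)>0$, then $s_{h,i}$ exists and $|s-s_{h,i}|\le2\delta$. Hence
$$Q_h^\dagger(s,a_{h,i})\le\min_aQ_h^\dagger(s,a)+5L_Q\delta,$$
which gives (1) at $s$. The white-box attacker takes $S_h=S$.

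We mark the operators and value functions of an attacked MDP with a bar. If the agent has regret at most $R$ in that MDP, the performance difference identity for $\pi^\dagger$ gives
$$\mathbb E\sum_{k,h}\big[\bar V_h^\dagger(s_h^k)-\bar Q_h^\dagger(s_h^k,a_h^k)\big]\le R.\tag{2}$$

For Theorem 1, submit the decoy with probability $q=\min(1,\Lambda|x|)$, where $\Lambda=\max(4L_Q/\Delta,1/r_a)$. Otherwise leave the action alone. Since $q$ is Lipschitz, the attacked MDP lies in some $\mathfrak M_1(L_0)$. Also $\bar V^\dagger=V^\dagger$, so
$$\bar V_h^\dagger(s)-\bar Q_h^\dagger(s,a)\ge q\Delta/2-(1-q)L_Q|x|\ge q\Delta/4.$$
By (2), $\mathbb E\sum q\le4R/\Delta$. An action is changed with probability at most $q$, and $q=1$ outside the target set. ∎

## Appendix C: Proofs of Lemmas 1 and 2

### C.1 A common building block

Let $\mathcal G=\{-1,\dots,-\frac1m,0,\frac1m,\dots,1\}^d$, and let $(\chi_z)_{z\in\mathcal G}$ be its tensor Lagrange basis. Thus $\sum_z\chi_z=1$ and $\chi_z(0)=\mathbf 1_{z=0}$. On $S\times A_\sigma$, define the interpolation error
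$$E_\sigma f(s,x)=f(s,x)-\sum_z\chi_z(x/\sigma)f(s,\sigma z).$$
It vanishes at $x=0$. For $1\le b\le m$ and every multi-index $i$ in $(s,x)$ with $|i|<b$,
$$\|\partial^iE_\sigma f\|_\infty\le C\sigma^{b-|i|}\|f\|_b,\qquad[E_\sigma f]_b\le C\|f\|_b.\tag{3}$$

To see this, restrict to $S'\times A_\sigma$, where $S'\subset S$ is a cube of side $2\sigma$. Subtract the Taylor polynomial of $f$ of degree $\lceil b\rceil-1$ at the center, which $E_\sigma$ annihilates. After dilation to a fixed cube, the remainder has norm at most $C\sigma^b\|f\|_b$, and $E_1$ is a bounded operator. This proves (3) on each such cube. Points that share no such cube are at least $\sigma$ apart, so their Hölder bound follows from the sup bound.

Given $p,\vartheta\in[0,1]$ and a probability measure $\mu$ on $A_\sigma$, define
$$\nu_\sigma=(1-p)\delta_0+\frac p{|\mathcal G|}\sum_z\delta_{\sigma z},$$
$$\mathsf B_\sigma(\vartheta,\mu)=\nu_\sigma+(1-p)\vartheta\Big[\mu-\sum_z\Big(\int\chi_z(y/\sigma)\,\mu(dy)\Big)\delta_{\sigma z}\Big].$$
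When $\vartheta=0$, this means $\nu_\sigma$, whatever $\mu$ is. The total mass is one. Suppose that
$$\int\chi_z(y/\sigma)\,\mu(dy)\le\mathbf 1_{z=0}+p/|\mathcal G|\qquad\text{for all }z.\tag{4}$$
Then $\nu_\sigma$ covers all the subtracted mass, so $\mathsf B_\sigma$ is a probability measure dominating $(1-p)\vartheta\mu$. Moreover,
$$\int f(s,\cdot)\,d\mathsf B_\sigma=\nu_\sigma f(s)+(1-p)\vartheta\int E_\sigma f(s,\cdot)\,d\mu.\tag{5}$$

Fix a smooth $\theta:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/2$ and is supported in $|x|<1$.

### C.2 Proof of Lemma 1

Take $m=\max(6,\lceil\beta\rceil)$, $\sigma_j=2^{-j}\sigma$ and $t_j=\lambda\sigma_j$. Let $C_0$ bound the Lipschitz constants of the $\chi_z$ on $A_1$, and put $p=C_0|\mathcal G|\lambda$. Then $p<1$ for small $\rho$. Define
$$\mathsf T(x,\cdot)=\frac1J\sum_{j=1}^J\mathsf B_{\sigma_j}\big(\theta(x/t_j),\delta_x\big).$$
Condition (4) holds whenever $|x|<t_j$, so $\mathsf T$ is a Markov kernel.

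All $t_j$ are at least $\lambda\rho^{1/3}$. Hence $\mathsf T(x,\{x\})\ge1-p$ when $|x|\le\lambda\rho^{1/3}/2$, which proves part 3.

Put $e_j=E_{\sigma_j}f$ and $u_j=\theta(x/t_j)e_j$. By (5),
$$\mathsf Tf=\frac1J\sum_j\nu_{\sigma_j}f+\frac{1-p}J\sum_ju_j.\tag{6}$$
The first sum does not depend on $x$. By (3), $|u_j|\le C\sigma^m\|f\|_m\le C\rho\|f\|_m$. This proves part 2.

For part 1, let $b=\ell+\gamma\in\{1,\beta\}$ and $\|f\|_b=1$. Note that $\lambda^{1-b}\le J$. Since $e_j(s,0)=0$, the bounds (3) give, on $S\times A_{t_j}$,
$$|e_j|\le Ct_j\sigma_j^{b-1}\le CJt_j^b,\qquad|\partial^ie_j|\le C\sigma_j^{b-|i|}\le CJt_j^{b-|i|}\quad(1\le|i|\le\ell).$$
Also $[e_j]_b\le C$. After all variables are dilated by $1/t_j$, the function $e_j$ therefore has norm at most $CJt_j^b$. Multiply by $\theta$ and undo the dilation. For every derivative $D$ of order $\ell$, we get
$$[u_j]_b\le CJ,\qquad\|Du_j\|_\infty\le CJt_j^\gamma.\tag{7}$$

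Take $w=(s,x)$ and $w'=(s',x')$ with $|x|\le|x'|$. We bound $\sum_j|Du_j(w)-Du_j(w')|$ in three ranges.

- **$t_j\ge2|x'|$.** Here $Du_j=De_j$ at both points. Each of these at most $J$ terms is at most $C|w-w'|^\gamma$.
- **$|x'|/2<t_j<2|x'|$.** There are at most two such terms. By (7), each is at most $CJ|w-w'|^\gamma$.
- **$t_j\le|x'|/2$.** Here $Du_j(w')=0$. Also $Du_j(w)=0$ unless $|x|<t_j$, which forces $t_j\le|w-w'|$. By (7), these terms are bounded by a geometric series with sum at most $CJ|w-w'|^\gamma$.

Thus $[\sum_ju_j]_b\le CJ$, and (6) gives $[\mathsf Tf]_b\le C$. Since $\|\mathsf Tf\|_\infty\le1$, part 1 follows. ∎

### C.3 Proof of Lemma 2

Let $b=\lceil\beta\rceil$, and choose $m$ with $\eta(m-b)\ge(b+1)(b+2)+1$. Put $p=\rho^{1/2-\eta}$ and $u=c_1p\sigma^2$, where $c_1\le1$ is a small constant. Then $pu=c_1\rho$. Define
$$\kappa(x)=\frac{|x|^2+pu}{|x|^2+pu+u},\qquad y(x)=-\frac{ux}{|x|^2+pu},\qquad\mu_x=(1-\kappa)\delta_x+\kappa\delta_{y(x)}.$$
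We have $|y(x)|\le\frac12\sqrt{u/p}\le\sigma$. The measure $\mu_x$ has mean zero and second moment $|x||y(x)|\le u$. For $|x|\le\sigma$, Taylor's formula therefore gives
$$\Big|\int\chi_z(y/\sigma)\,\mu_x(dy)-\mathbf 1_{z=0}\Big|\le Cu/\sigma^2=Cc_1p.$$
So (4) holds for small $c_1$, and $\mathsf T(x,\cdot)=\mathsf B_\sigma(\theta(x/\sigma),\mu_x)$ is a Markov kernel. Part 2 follows from
$$1-\mathsf T(x,\{x\})\le p+(1-\theta(x/\sigma))+\kappa\le2p+5|x|^2/u.$$

Take $\nu=\nu_\sigma$ and $e=E_\sigma f$. By (5),
$$\mathsf Tf-\nu f=(1-p)\theta(x/\sigma)\big[(1-\kappa)e(s,x)+\kappa e(s,y(x))\big].$$
The denominators in $\kappa$ and $y$ are at least $c_1\rho$. Hence $\theta(\cdot/\sigma)$, $\kappa$ and $y$ have $\|\cdot\|_b$-norm at most $C\rho^{-b-1}$. Each term of the product and chain rules contains at most $b+2$ factors from these functions. By (3),
$$\|\mathsf Tf-\nu f\|_b\le C\rho^{-(b+1)(b+2)}\sigma^{m-b}\|f\|_m\le C\rho\|f\|_m.\qquad∎$$

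## Appendix D: Proof of Theorem 2

For later use, we allow $\zeta\in\{0,\lambda\}$ in case (a).

**The attacked MDP is in the class.** Given $v$, put $f(s,y)=\mathsf P_hv(s,\pi_h^\dagger(s)+y)$. Then
$$\bar{\mathsf P}_hv(s,a)=\zeta\operatorname*{avg}_{a'\in\mathcal B\cup\{\dagger\}}\mathsf P_hv(s,a')+(1-\zeta)\Big[q(x)\sum_i\omega_i(s)\mathsf P_hv(s,a_{h,i})+(1-q(x))\mathsf Tf(s,x)\Big].$$
The functions $q$, $\omega_i$ and $\pi_h^\dagger$ are fixed and smooth. In case (a), Lemma 1(1) therefore places the attacked MDP in some $\mathfrak M_\beta(L_0)$.

In case (b), Lemma 2(1) gives $\|\mathsf Tf\|_{\lceil\beta\rceil}\le(C+C_\eta\rho)\|v\|_\infty$, with $C$ independent of $\eta$. Taking $c_0\le1/C_\eta$ places the attacked MDP in $\mathfrak N_\beta(L_0)$, with $L_0$ independent of $\eta$. In both cases, (2) applies.

**Deviations are penalized.** Let $F_h=\mathsf P_h[r+\bar V_{h+1}^\dagger(s')]$. Since $q(0)=0$, the value $\bar V_h^\dagger(s)$ is an average of two kinds of terms, with weights independent of $s$. They are $F_h(s,\pi_h^\dagger(s)+y)$ with $y\in A_\sigma$, and $F_h(s,a')$ with $a'\in\mathcal B$. The second kind has total weight at most $\zeta$. Since $\mathcal M\in\mathfrak M_m(L_m)$, backward induction gives
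$$\|F_h\|_m\le C,\qquad\|F_h-Q_h^\dagger\|_\infty\le C(\sigma+\zeta).$$

Now put $f(s,y)=F_h(s,\pi_h^\dagger(s)+y)$ and $D(s)=\sum_i\omega_i(s)F_h(s,a_{h,i})$. For small $\rho$, we have $\mathsf Tf(s,0)-D(s)\ge\Delta/4$ wherever (1) holds. Both kernels satisfy $|\mathsf Tf(s,x)-\mathsf Tf(s,0)|\le C\rho$. Therefore
$$\bar V_h^\dagger(s)-\bar Q_h^\dagger(s,a)=(1-\zeta)\Big[q\big(\mathsf Tf(s,0)-D(s)\big)+(1-q)\big(\mathsf Tf(s,0)-\mathsf Tf(s,x)\big)\Big]\ge c|x|^2-C\rho.$$
Let $Y=\sum_{k,h}|x_h^k|^2$. Inequality (2) yields
$$\mathbb EY\le CR.\tag{8}$$

**Loss and cost.** The loss is at most $Y/r_a^2$. A step is changed with probability at most $\zeta+q(x)+1-\mathsf T(x,\{x\})$. In case (a), this gives
$$\mathbb E|\tau|\le CK\lambda+C\lambda^{-2}\rho^{-2/3}\,\mathbb EY.\tag{9}$$
By (8), the right side is at most $CK(\lambda+\rho^{1/3}\lambda^{-2})=O(K\lambda)$.

In case (b), the same reasoning gives $\mathbb E|\tau|\le CK\rho^{1/2-\eta}+CR\rho^{-1/2-\eta}=O(K\rho^{1/2-\eta})$. ∎

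## Appendix E: Proof of Theorem 3

Let $S_h$ be the set of states seen at step $h$ in the first $n_0$ episodes. For $s\in S_h$ and $a'\in\mathcal B$, one of these episodes reaches $s$, submits $a'$, and then follows $\pi^\dagger$. It reveals $Q_h^\dagger(s,a')$ exactly. So the attacker can build the decoy of Appendix B with these reference sets.

This decoy is a deterministic function of $\mathcal M$. Let $\bar{\mathcal M}$ be the fixed MDP obtained by running Algorithm 1 with it from the first episode.

In $\bar{\mathcal M}$, every submitted action lies in $\mathcal B$ or in $\pi_h^\dagger(s)+A_\sigma$. The dynamics are Lipschitz, so by induction every reachable state at step $h$ is within $C\sigma\le\delta$ of $S_h$. Hence (1) holds at all reachable states, and (8) holds in $\bar{\mathcal M}$.

Let $\mathcal E$ be the event that, throughout the first $n_0$ episodes, Algorithm 1 takes its first branch and draws exactly the labels of the learning phase. Then
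$$\mathbb P(\mathcal E)=\big(\lambda/(|\mathcal B|+1)\big)^{n_0H}.$$
The coins that determine $\mathcal E$ are independent of all other sources of randomness. The actual run therefore has the law of the run in $\bar{\mathcal M}$ conditioned on $\mathcal E$. Since $Y\ge0$, the actual run satisfies
$$\mathbb EY\le CR/\mathbb P(\mathcal E)\le C'R\lambda^{-n_0H}.$$
This bounds the loss. Applying (9) after the learning phase gives
$$\mathbb E|\tau|\le n_0H+CK\lambda+CK\rho^{1/3}\lambda^{-n_0H-2}=O(K\lambda),$$
because $1/\lambda$ is only a power of $\log(1/\rho)$. ∎

## Appendix F: Proof of Lemma 3

Write $\beta=\ell+\gamma$. For $\phi\in C_c^\infty(\mathbb R)$ and a *signed* scale $0<|\sigma|\le1$, define
$$G_{\phi,\sigma}(x)=\int\phi\Big(\frac{r-r_0}\sigma\Big)P_{\sigma x}(dr),\qquad|x|\le1/4.$$
Then $\|G_{\phi,\sigma}\|_\infty\le\|\phi\|_\infty$ and $[G_{\phi,\sigma}]_\beta\le|\sigma|^\beta L|\sigma|^{-\beta}\|\phi\|_\beta$. Hence
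$$\|G_{\phi,\sigma}\|_\beta\le C_\phi\quad\text{uniformly in }\sigma.\tag{10}$$

Fix a smooth $\psi\ge0$ supported in $[1,2]$ with $\int t^{-2}\psi(t)\,dt=1$. Put $\sigma_0=\epsilon/\lambda\in[\epsilon,1]$ and
$$W(x)=\int_{\sigma_0\le|\sigma|\le1}G_{\psi,\sigma}(x)\,\frac{d\sigma}{|\sigma|}.$$
Then $W\ge0$, and $[W]_\beta\le C\log(1/\epsilon)$ by (10).

**The Taylor coefficients of $W$ carry no logarithm.** For $0\le i\le\ell$, let
$$\phi_i(w)=w^i\int_{|w|}^\infty t^{-i-1}\psi(t)\,dt.$$
These functions are smooth and compactly supported, and $\phi_1(w)=w$ for $|w|\le1$. The substitution $t=w/\sigma$ gives
$$\int_{\sigma_0\le|\sigma|\le1}\sigma^i\psi(w/\sigma)\,\frac{d\sigma}{|\sigma|}=\phi_i(w)-\sigma_0^i\phi_i(w/\sigma_0).$$
The functional $v\mapsto\frac{d^i}{dt^i}\int v\,dP_t\big|_{t=0}$ is continuous for $\|\cdot\|_\beta$. Applying it to this identity with $w=r-r_0$ yields
$$W^{(i)}(0)=G_{\phi_i,1}^{(i)}(0)-G_{\phi_i,\sigma_0}^{(i)}(0).\tag{11}$$
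By (10), $|W^{(i)}(0)|\le C$ for all $i\le\ell$.

**The first two coefficients.** For $i=0$, the right side of (11) is the $P_0$-integral of a bounded function that vanishes at $r_0$. So $W(0)\le Cp$.

For $i=1$, we have $G_{\phi_1,1}=\bar r-r_0$. Put $G=G_{\phi_1,\sigma_0}$. Since $\sigma_0\lambda=\epsilon$ and $|z\lambda|\le1$, the two atoms give $G(0)=O(p)$ and $G(\lambda)=z\lambda+O(p)$. By (10),
$$G(\lambda)-G(0)=\lambda G'(0)+O(\lambda^2+\lambda^\beta).$$
Consequently,
$$W'(0)=\bar r'(0)-z+O\big(p/\lambda+\lambda+\lambda^{\beta-1}\big).\tag{12}$$

**Positivity.** Taylor's formula gives
$$0\le W(\pm\lambda)\le Cp\pm\lambda W'(0)+C\lambda^2+C\lambda^\beta\log(1/\epsilon).$$
Thus $|W'(0)|\le C(p/\lambda+\lambda+\lambda^{\beta-1}\log(1/\epsilon))$. Combining this with (12) proves the lemma. ∎

## Appendix G: Proof of Theorem 4

Put $b=\min(\beta,2)$ and $\operatorname{gap}(s,a)=\max_{a'}\bar r(s,a')-\bar r(s,a)$. Taking $v(r,s')=r$ in Definition 1 gives $\|\bar r\|_\beta\le L$.

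For $a\in A_{3/4}$ and $t\le1/4$, a coordinate step of length $t$ shows that $\operatorname{gap}(s,a)\ge t\|\nabla_a\bar r(s,a)\|_\infty-Ct^b$. Hence, for every $\delta>0$,
$$\|\nabla_a\bar r(s,a)\|_\infty\le\delta+C_\delta\operatorname{gap}(s,a).\tag{13}$$

**Regret.** Without an attacker, the base agent sees an ordinary interaction of at most $K$ episodes, so its episodes contribute at most $R$. Each replay has the expected regret of its lead, plus the effect of the shift. That effect is at most $L\epsilon$ in the mode audit. By symmetry of $\xi$, it is at most $C\epsilon^b$ in the slope audit. Both are $O(\rho)$. The regret claim thus follows once we show that a false alarm has probability $O(\rho)$.

**Two facts used under attack.** An alarm forces $|\alpha|\ge K/2$. Also, suppose that the $\epsilon$-neighborhood of a box contains a pair $(s,a)$ with $a\in\mathcal A_H^\dagger(s)$. Then some $\partial_{a_i}\bar r$ has constant sign and modulus at least $g$ throughout that neighborhood. Call such a box *steep*.

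### G.1 The mode audit

**False alarms.** Take $\lambda=c_2\log^{-1/(\beta-1)}(1/\epsilon)$ and $p=c_2\lambda$. Choose $c_2$ so that the error in Lemma 3 is at most $g/2$ and $(d+1)p<1$. For small $\rho$, we have $\epsilon\le\lambda\le1/(4L)$.

Condition on the history through a lead that ends in $(s,a,r_0)$. The replays are then independent. Suppose that the block is certified with conditional probability at least $1-p$. Then $a\in A_{3/4}$, and the reward at $(s,a)$ equals $r_0$ with probability at least $1-p$.

Moreover, two independent rewards at $(s,a+\epsilon\mathbf e_i)$ agree with probability at least $1-p$. Their law therefore has an atom $r_i^*$ of mass at least $1-p$. With probability at least $1-(d+1)p>0$, the block is certified with $r_i=r_i^*$ for all $i$. So some $i$ satisfies $g\le|r_i^*-r_0|/\epsilon\le L$.

Apply Lemma 3 to the reward laws at $(s,a+t\mathbf e_i)$. It gives $|\partial_{a_i}\bar r(s,a)|\ge g/2$. By (13) with $\delta=g/4$, we get $\operatorname{gap}(s,a)\ge c_3$ for a constant $c_3>0$.

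Call a block *costly* if its lead has gap at least $c_3$. We have shown that every other block is uncertified with conditional probability greater than $p$. Put $N_0=N/(4M)$. By Markov's inequality, there are at least $N_0$ costly blocks with probability at most $R/(c_3N_0)=O(\rho)$.

Fix a box. Let $X$ count its non-costly blocks, and let $U$ count the uncertified ones among them. As the blocks are revealed, $\exp((1-e^{-1})pX-U)$ is a supermartingale starting at one. If there are fewer than $N_0$ costly blocks, an alarm in this box requires $X\ge N_0$ and $U\le pN_0/2$. This has probability at most $e^{-pN_0/8}=O(1/K)$. A union bound over the boxes gives false-alarm probability $O(\rho)$.

**Under attack.** Suppose that $|\alpha|<N/2$. More than $N/2$ leads end in the target set, so some steep box contains at least $N/(2M)$ leads. Since $\mathcal M$ is deterministic, every untouched block in this box is certified. There was no alarm, so more than $pN/(8M)$ blocks were touched. Hence $|\tau|>pN/(8M)$, which proves (a).

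### G.2 The slope audit

Let $r'$ be a replay's observed last reward if its last action was not changed. Otherwise, let $r'$ be a fresh draw from the true reward law at $(s,a+\epsilon\xi)$. Define $Z'_{\mathcal C}$ like $Z_{\mathcal C}$, using $r'$. Then $\|Z_{\mathcal C}-Z'_{\mathcal C}\|_\infty\le|\tau|$.

Given the history through $(s,a)$, the increment of coordinate $i$ of $Z'_{\mathcal C}$ has mean
$$\frac{\bar r(s,a+\epsilon\mathbf e_i)-\bar r(s,a-\epsilon\mathbf e_i)}{2d}.$$
Call the sum of these means the *drift*. By Azuma's inequality, all coordinates of all $Z'_{\mathcal C}$ differ from their drifts by less than $Z_0$, except with probability $2dMe^{-c\epsilon^2K}$. This is $O(1/K)$, since $\epsilon^2K\ge K^{1-1/b}$. We work outside this exceptional event.

**False alarms.** Let $\Gamma$ be the sum of $\operatorname{gap}(s,a)$ over the replays. Each replay's pair $(s,a)$ has the same law as its lead's, so $\mathbb E\Gamma\le R$. By (13), every drift has modulus at most
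$$\frac\epsilon d\big(N\delta+CN\epsilon^{b-1}+C_\delta\Gamma\big).$$
For $\delta=g/(32M)$ and small $\rho$, this is at most $Z_0/2+C\epsilon\Gamma$. An alarm therefore requires $\Gamma\ge cN$, which has probability $O(\rho)$.

**Under attack.** Suppose that $|\alpha|<N/2$. More than $N/2$ replays play a last action in the target set, so some steep box receives at least $N/(2M)$ increments. One of its drifts has modulus at least $g\epsilon N/(2dM)=4Z_0$. Hence $\|Z_{\mathcal C}\|_\infty\ge3Z_0-|\tau|$ for that box. There was no alarm, so $|\tau|>Z_0\ge cK\rho^{1/b}$. This proves (b). ∎
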